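# From Cubic to Quintic: Tight Bounds for Pure Dynamic Programs That Minimize Watch Time

Claude

*Autonomous unpublished manuscript*

## Abstract

CAPTURE, a conformal method for temporal video grounding, starts from the shortest footage to which a grounder assigns a given success probability. Its authors compute this footage in $O(T^3)$ time on a $T$-second video when the temporal intersection-over-union (tIoU) threshold $\tau$ is at least $1/2$, and use heuristics below $1/2$. We determine how far this result can be improved by *pure dynamic programs*, which are fixed recurrences of sums and maxima. Fix $\tau$ and allow any distribution over whole-second spans. Computing the best success probability exactly at every watch budget takes $\Theta(T^3)$ maxima for $1/2\le\tau<1$ and $\Theta(T^5)$ maxima for $0<\tau<1/2$. Both lower bounds are unconditional and allow free linear preprocessing. For unrestricted algorithms, with rational $\tau$ and polynomially bounded integer weights, the problem is at least as hard as weighted triangle detection in the first range and weighted 4-clique detection in the second.

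## 1. Introduction

A reviewer who searches a video for an event wants to watch as little of it as possible. Asgarov et al. [1] formalize this goal by requiring that the returned footage contain one clip with tIoU at least $\tau$ against the event. Their method, CAPTURE, calibrates an *anchor*, the shortest footage whose model-estimated success probability reaches a level $q_0$.

Their watch-duration guarantee assumes that the anchor is exactly optimal. They supply a cubic dynamic program for $\tau\ge1/2$. For smaller thresholds, which include the commonly reported value $0.3$, they use heuristics that keep coverage but lose optimality. This leaves a question: *can the cubic program be made faster, and can it be extended below one half?*

The answer depends on how segments of footage interact. When $\tau\ge1/2$, at most one segment can match a given moment, so success probabilities add across segments. When $\tau<1/2$, two long segments can match the same moment while shorter segments between them do not. These interactions nest. We show that nesting raises the cost of pure dynamic programming by a factor of exactly order $T^2$, however close the fixed threshold is to $1/2$.

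| Fixed threshold | Pure dynamic programs | Unrestricted algorithms (Assumption 2) |
|---|---|---|
| $\tau=1$ | $O(T^3)$ | $O(T^2\log T)$ |
| $1/2\le\tau<1$ | $\Theta(T^3)$ | at least as hard as weighted triangle; $O(T^{2.9995}\log T)$ |
| $0<\tau<1/2$ | $\Theta(T^5)$ | at least as hard as weighted 4-clique; $O(T^5)$ |

*Table 1. **The exponent of pure dynamic programming jumps from 3 to 5 at tIoU one half.** The cubic upper bound is from [1]. The subcubic bound uses [8].*

We prove three things about exact optimization over all whole-second spans.

- No pure dynamic program improves the cubic bound of [1] by more than a constant factor at a fixed $\tau\in[1/2,1)$.
- At every fixed $\tau<1/2$, pure dynamic programs need $\Omega(T^5)$ maxima. We give one that attains this bound.
- For unrestricted algorithms with bounded integer weights, the cubic bound can be beaten when $\tau\ge1/2$. Cubic time at any rational $\tau<1/2$ would solve weighted 4-clique in cubic time.

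## 2. Related work

The closest work is [1], whose lower bound concerns model error rather than computation. COVER [2] requires the footage to contain the whole moment, which is our case $\tau=1$. That case is a weighted form of Minimum $p$-Union on interval hypergraphs, solved in polynomial time by Chlamtáč et al. [3]. Gao et al. [4] use dynamic programming to find short unions of intervals that cover points. For $\tau<1$, a segment must also be long enough to match a moment. This resembles priority line cover [5], with length as the priority. Our algorithm organizes segments in a Cartesian tree [6].

Kociumaka and Polak [7] reduce negative triangle detection to hop-bounded shortest paths. We borrow their idea of using a budget to tie together the two ends of a path. Alman and Vassilevska Williams [8] have since refuted the hypothesis that all-pairs shortest paths needs cubic time. We therefore state our reductions without a hardness hypothesis.

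Lower bounds for pure dynamic programs go back to Jerrum and Snir [9]; see also [10]. Hertrich and Loho [11] and Hertrich and Stargalla [12] study stronger models with real coefficients, of the kind used here. Our counting lemma is in the spirit of Schnorr's separated sets [13] and Bondarenko's bounds from cliques in polytope graphs [14]. The main new step is to construct the required families inside the geometry of tIoU.

## 3. Setting

**Spans and regions.** A *span* is an interval $[a,b]$ with integers $0\le a<b\le T$. A *cell* is a span of length one. A *region* $R$ is a union of cells, its *segments* are its connected components, and $|R|$ is its watch duration. A region *matches* a span $y$ if it contains a span whose tIoU with $y$ is at least $\tau$. In particular, it matches a cell exactly when it contains that cell.

For $y=[a,b]$, put
$$L_y=\lceil\tau(b-a)\rceil,\qquad u_y=a+L_y,\qquad v_y=b-L_y .$$
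The best clip inside a segment is its intersection with $y$. Hence $[c,d]$ matches $y$ exactly when this intersection has length at least $L_y$, that is, when
$$d-c\ge L_y,\qquad d\ge u_y,\qquad c\le v_y. \tag{1}$$

**Success and optimal watch duration.** For nonnegative span weights $Q$, let $U_Q(R)$ be the total weight of the spans that $R$ matches. The best success at budget $W$ is
$$F_Q(W)=\max_{|R|\le W}U_Q(R). \tag{2}$$
When $Q$ is the grounder's distribution, the anchor of [1] watches a maximizer of (2) at the least $W$ with $F_Q(W)\ge q_0$.

**Pure dynamic programs.** A *pure dynamic program* is a circuit that may depend on $T$ and $\tau$, but not on $Q$. Its input gates hold arbitrary linear functions of $Q$, with coefficients of either sign. Every other gate takes either a positive linear combination of earlier gates or the maximum of two earlier gates. Its *size* is the number of maximum gates.

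Segment scores, prefix sums, constants and all additions are therefore free. By homogeneity, a circuit that computes (2) for every distribution also computes it for all nonnegative weights.

## 4. Method and guarantees

We first give a recurrence that is exact at every threshold. We then state the lower bounds.

### 4.1. Algorithm and design intuition

Below one half, adding the scores of separate segments can count a moment more than once. We avoid this by placing the longest segment first and recursing on both sides of it.

Suppose that $[p,q]$ is placed between two segments that are at least as long, one ending at $d$ and the other starting at $c$. By (1), a span matched by $[p,q]$ is also matched by a neighbor unless $u_y>d$ and $v_y<c$. We therefore credit $[p,q]$ with
$$\nu(d,p,q,c)=Q\{y:\ L_y\le q-p,\ \ d<u_y\le q,\ \ p\le v_y<c\}.$$
The recurrence need not remember the neighbors' lengths, because a wrong placement order can only undercount.

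> **Algorithm 1: Exact watch-time optimization at any threshold**
>
> 1. For $0\le d\le c\le T$ in increasing order of $c-d$, and for $0\le w\le T$, compute
> $$G(d,q,c,w)=\max_{\max(d,\,q-w)\le p<q}\ \bigl[H(d,p,w-q+p)+\nu(d,p,q,c)\bigr]\quad(d<q\le c,\ w\ge1),$$
> $$H(d,c,w)=\max\Bigl\{0,\ \max_{d<q\le c,\ 1\le w'\le w}\bigl[G(d,q,c,w')+H(q,c,w-w')\bigr]\Bigr\}.$$
> 2. Return $H(0,T,W)$ for each $W$, and recover a region by backtracking.

### 4.2. Analysis

**Assumption 1 (Full grid).** $Q$ is an arbitrary distribution over single spans with integer endpoints. The threshold $\tau$ is fixed as $T$ grows.

**Assumption 2 (Bounded weights).** The threshold is rational, and $Q$ is given by nonnegative integer weights of size $T^{O(1)}$. Running time is measured on a word RAM.

Assumption 1 is the single-moment, full-grid setting of [1]. Assumption 2 is needed only for Theorem 2.

**Theorem 1 (Optimal size of pure dynamic programs).** *Under Assumption 1, the smallest pure dynamic program that computes $F_Q(0),\dots,F_Q(T)$ for every $Q$ has size*
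$$\Theta(T^3)\ \text{ if }\ \tfrac12\le\tau<1,\qquad\qquad\Theta(T^5)\ \text{ if }\ 0<\tau<\tfrac12 .$$
*Each lower bound already holds for one budget $W$. The upper bounds are attained by algorithms that return an anchor within the same order of total arithmetic operations.*

The cubic bound of [1] is thus optimal in this model, and so is its restriction to $\tau\ge1/2$. Algorithm 1 also supplies, at every threshold, the exact optimization oracle that [1] assumes for its watch-duration guarantee.

The next theorem covers algorithms outside the model. In *weighted $k$-clique*, the input is a complete $k$-partite graph with $N$ vertices per part and integer edge weights of size $N^{O(1)}$. The task is to decide whether some $k$-clique has positive weight.

**Theorem 2 (Unrestricted algorithms).** *Suppose Assumptions 1 and 2 hold.*

1. *If $\tau<1/2$, weighted 4-clique reduces in $O(N^2)$ time to computing one anchor with $T=O(N)$.*
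2. *If $1/2\le\tau<1$, the same holds for weighted 3-clique.*
3. *If $\tau\ge1/2$, an anchor can be computed with $O(\log T)$ max-plus products of matrices of order $T+2$, and hence in $O(T^{2.9995}\log T)$ time. If $\tau=1$, time $O(T^2\log T)$ suffices.*

Supp. A proves the upper bounds in both theorems. The next section derives the lower bounds.

## 5. Hard instances

We make the anchor solve a weighted labeling problem on a small graph. For $n\ge1$, define the graph and a set $\Omega$ of labelings as follows.

- If $1/2\le\tau<1$, take the triangle with edges $12,23,13$, and let $\Omega=\{0,\dots,n\}^3$.
- If $\tau<1/2$, take the hexagon $12,23,34,45,56,16$ with chords $13,35,15$, and let
$$\Omega=\{x\in\{-n,\dots,n\}^6:\ x_2+x_4+x_6=0\}.$$

These sets have at least $n^3$ and $n^5$ elements, respectively.

**Proposition 3 (Embedding).** *Fix $\tau\in(0,1)$. There is a constant $C$ such that, whenever $T\ge Cn$, there are a budget $W$ and distinct regions $(R_x)_{x\in\Omega}$ of duration $W$ with the following property. For any integer tables $A_{ij}$ on the edges, there are nonnegative integer weights $Q$ such that every maximizer of (2) is some $R_x$, and*
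$$U_Q(R_x)=\mathrm{const}+\sum_{ij}A_{ij}(x_i,x_j)\qquad(x\in\Omega). \tag{3}$$
*The weights are polynomially bounded in $n$ and $\max|A_{ij}|$, and can be computed in $O(T^2)$ operations.*

**Lemma 4 (Pairwise ties).** *Let $\mathcal R$ be a family of at least two regions of duration $W$. Suppose that any two of them are the only maximizers of (2) for some $Q\ge0$. Then every pure dynamic program for $F_Q(W)$ has size at least $|\mathcal R|/2$.*

Supp. B proves the lemma and Supp. C proves the proposition.

**5.1. Lower bounds in Theorem 1.** Take $n=\lfloor T/C\rfloor$ and distinct $x,x'\in\Omega$. Let $A_{ij}$ be $0$ at $(x_i,x_j)$ and $(x'_i,x'_j)$, and $-1$ elsewhere. By Proposition 3 and Lemma 4, it suffices to show that $x$ and $x'$ are the only labelings in $\Omega$ with value $0$.

Let $z$ have value $0$, and put $D=\{i:x_i\ne x_i'\}$. Outside $D$, all three labelings agree. On each connected component of the subgraph induced by $D$, the labeling $z$ agrees entirely with $x$ or entirely with $x'$. In the triangle, $D$ is connected, so $z\in\{x,x'\}$.

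In the six-vertex graph, give each component the charge $\sum(x_i'-x_i)$, summed over its even vertices. Since $x,x',z\in\Omega$, the components on which $z=x'$ have total charge zero. So do those on which $z=x$. There are two cases.

- Suppose $D$ contains an odd vertex. That vertex is adjacent to all other vertices except one even vertex. Any second component is therefore a single even vertex.
- Otherwise, $D$ consists of at most three isolated even vertices.

In both cases, any split of the components into two nonempty groups has a group that is a single even vertex. Its charge is nonzero, so no such split occurs. Thus $z\in\{x,x'\}$. ∎

**5.2. Reductions in Theorem 2.** For part 2, take $n=N-1$ and use the edge weights as the three tables.

For part 1, take $n=2N$ and number each part $1,\dots,N$. Let $A_{13},A_{35},A_{15}$ hold the edge weights among the first three parts. Write $e_1,e_3,e_5$ for the weights from these parts to the fourth. Choose an integer $Z$ greater than six times every absolute edge weight, and set
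$$A_{12}(x_1,k)=e_1(x_1,k)-Zk^2,\qquad A_{34}(x_3,k')=e_3(x_3,k')-Zk'^2,$$
$$A_{56}(x_5,-2k'')=e_5(x_5,k'')+2Zk''^2 .$$
In these six tables, entries that do not encode vertices get the value $-3ZN^2$. The other three tables are zero.

A labeling of positive value uses only entries that encode vertices. Membership in $\Omega$ then gives $k+k'=2k''$, so the quadratic terms sum to $-2Z(k-k'')^2$. Positive value therefore forces $k=k'=k''$. This use of convexity goes back to Behrend [15]. A positive labeling thus exists exactly when a positive 4-clique does.

In both reductions, find the constant in (3) by evaluating one $R_x$. Set $q_0=(\mathrm{const}+1)/\sum_yQ(y)$. A positive clique exists exactly when $q_0\le1$ and the anchor has duration at most $W$. ∎

## 6. Limitations and conclusion

**Limitations.** The lower bounds concern exact optimization for worst-case span distributions. They do not rule out fast approximations or fast algorithms for the distributions that real grounders produce. Their constants are small and depend on $\tau$. Theorem 1 does not cover algorithms that branch on the data or subtract intermediate maxima, and Theorem 2 shows that unrestricted algorithms can be faster. We do not determine the best unrestricted exponent for $\tau<1$, or the best pure dynamic program at $\tau=1$.

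**Conclusion.** For exact pure dynamic programs, the boundary at tIoU one half belongs to the watch-time problem itself. Cubic size is necessary and sufficient at every fixed threshold in $[1/2,1)$. Quintic size is necessary and sufficient at every fixed threshold below $1/2$.

# Supplementary Material

## A. Upper bounds

**Algorithm 1.** Unfold the recurrence. The value $H(0,T,W)$ is a maximum over binary trees of spans with disjoint interiors, ordered from left to right, with total length at most $W$. A node $[p,q]$ contributes $\nu(d,p,q,c)$. Here $d$ is the right end of its nearest ancestor on the left, or $0$ if there is none. Likewise, $c$ is the left end of its nearest ancestor on the right, or $T$.

No span is counted twice. To see this, consider a node $[p,q]$.

- A span counted in its left subtree has $v_y<p$ and $u_y\le p$.
- A span counted at the node has $v_y\ge p$ and $u_y\le q$.
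- A span counted in its right subtree has $u_y>q$.

These cases exclude one another. Every counted span is matched by the union of the nodes, so $H(0,T,W)\le F_Q(W)$.

Conversely, arrange the segments of an optimal region so that each subtree has a longest segment at its root. For a matched span $y$, choose a matching node $[p,q]$ with no matching ancestor. Suppose $u_y\le d$. Since $u_y\ge1$, there is an ancestor ending at $d$. It is at least as long as $[p,q]$ and starts before $p\le v_y$, so it matches $y$ by (1). This contradiction gives $u_y>d$, and symmetrically $v_y<c$. Thus $y$ is counted, and $H(0,T,W)=F_Q(W)$.

The table $G$ has $O(T^4)$ entries with $O(T)$ choices each. The table $H$ has $O(T^3)$ entries with $O(T^2)$ choices each. Each $\nu$ is linear in $Q$ and can be read in constant time from prefix sums over $(L_y,u_y,v_y)$. The total cost is $O(T^5)$.

**Thresholds $\tau\ge1/2$.** We rederive the cubic bound of [1] in matrix form. Two separated segments cannot each contain half of a span, so $U_Q$ is additive over segments. Put $S(c,d)=U_Q([c,d])$ and $S(c,c)=0$. Since $u_y-v_y\le L_y$, condition (1) gives
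$$S(c,d)=Q\{L_y\le d-c,\ u_y\le d\}-Q\{L_y\le d-c,\ v_y<c\}.$$
Prefix sums compute all these values in $O(T^2)$ operations.

Set $M(p,p')=S(p,p'-1)$ for $0\le p<p'\le T+1$, and $M(p,p')=-\infty$ otherwise. Consider the region that omits the cells ending at $p_1<\dots<p_g$. Its success is $\sum_{k=0}^gM(p_k,p_{k+1})$, where $p_0=0$ and $p_{g+1}=T+1$. Adding cells never lowers success. Hence $F_Q(W)$ is the $(0,T+1)$ entry of the max-plus power $M^{T-W+1}$.

It therefore suffices to compute row $0$ of $M,\dots,M^{T+1}$. Backtracking then takes $O(T^2)$ operations. Successive vector–matrix products, with infinite entries omitted, form a pure dynamic program of size $O(T^3)$.

Alternatively, use the doubling method of Keller-Gehrig [16]. Given $M^{2^k}$ and the first $2^k$ of these rows, one product gives the next $2^k$ rows and another gives $M^{2^{k+1}}$. Each product is an all-pairs shortest-paths problem on a three-layer graph. By [8], that problem takes $O(N^{2.9995})$ time on directed $N$-vertex graphs with polynomially bounded integer weights. This gives $O(T^{2.9995}\log T)$ time, and any faster max-plus product transfers directly.

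**Threshold $\tau=1$.** Above the diagonal,
$$M(p,p')=\sum_{[a,b]}Q([a,b])\,\mathbf 1\{p\le a\}\mathbf 1\{b<p'\}.$$
All mixed second differences are nonpositive, and adding a function of $p$ preserves this. The SMAWK algorithm [17] finds the column maxima of such a rectangular matrix in time linear in its side lengths. Recursively halving the index range splits the upper triangle into rectangles with total side length $O(T\log T)$. Each vector–matrix product thus takes $O(T\log T)$ time. ∎

## B. Proof of Lemma 4

Write $U_R$ for the linear function $Q\mapsto U_Q(R)$, and $F$ for $Q\mapsto F_Q(W)$. Take distinct $R,R'\in\mathcal R$ and weights for which they are the only maximizers.

Each region contains a cell that the other omits. Thus $U_R-U_{R'}$ has coefficients of both signs and vanishes on some strictly positive vector. Adding a small multiple of that vector makes all weights positive and keeps the same two maximizers. Consequently:

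- (i) $F=U_R=U_{R'}$ on a nonempty, relatively open set of positive weights in the hyperplane $U_R=U_{R'}$.
- (ii) $F=U_R$ on a nonempty open set of positive weights.

**Choices made by a region.** Shrink the set in (ii), gate by gate, until every maximum gate equals one fixed input throughout the set. Say that $R$ *chooses* that input wire. Let $g_R$ be the linear function computed at gate $g$ when every maximum is replaced by its chosen input. At the output, this function is $U_R$.

Say that $R$ *uses* a gate or wire if it lies on a path to the output that enters each maximum gate through the chosen wire.

**Exchanging choices.** Suppose that $R$ and $R'$ both use $g$. Unfold the circuit into a tree. Follow the choices of $R$ everywhere, except in the subtree of one used copy of $g$, where we follow those of $R'$. Replacing maxima by their inputs cannot raise the output. Hence, for some $\theta>0$,
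$$U_R+\theta\,(g_{R'}-g_R)\le F\qquad\text{for all }Q\ge0 .$$
On the set in (i), this gives $g_{R'}\le g_R$. The reverse inequality follows by symmetry. So $g_R-g_{R'}$ vanishes on the whole hyperplane and is a multiple of $U_R-U_{R'}$.

Now suppose $g_R=g_{R'}$, and let $R''$ be a third user of $g$. Then $g_{R''}-g_R$ is a multiple of both $U_{R''}-U_R$ and $U_{R''}-U_{R'}$. Three distinct $0/1$ vectors are never collinear, so $g_{R''}=g_R$. The users of a gate therefore give it either identical functions or pairwise distinct functions. Call a gate *separating* if it has at least two users and their functions are distinct.

**A private wire.** Fix $R$. Suppose that every wire into a maximum gate that $R$ uses also has another user. The output gate is separating. We show that any separating gate $g$ used by $R$, other than an input gate, has a separating predecessor used by $R$.

- If $g$ is a positive combination, take another user $R'$. Both regions use every predecessor. Since $g_R\ne g_{R'}$, some predecessor $h$ has $h_R\ne h_{R'}$.
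- If $g$ is a maximum, let $h$ be the predecessor chosen by $R$, and let $R'$ be another user of that wire. Then $h_R=g_R\ne g_{R'}=h_{R'}$.

Repeating this step reaches a separating input gate. This is impossible, because an input gate holds one fixed function. Each region therefore has a wire into a maximum gate that no other region uses. Each maximum gate has two such wires. ∎

## C. Proof of Proposition 3

### C.1. Common tools

Put $\sigma=1/\tau-2$. For integers $L\ge1$ and $u$, let $y(L,u)$ be the span of length $\lfloor L/\tau\rfloor$ that starts at $u-L$. It satisfies
$$L_y=L,\qquad u_y=u,\qquad v_y=u+\lfloor\sigma L\rfloor. \tag{4}$$
All spans below lie in a window of length $O(n)$, which we translate into $[0,T]$. Implied constants may depend on $\tau$.

Both constructions use two layers of weights. First we choose integer weights $Q_0\ge0$ and an integer price $\lambda\ge1$. The maximizers of $U_{Q_0}(R)-\lambda|R|$ are called *canonical*. Let $W$ be the duration of some canonical region. Among regions with $|R|\le W$, the maximizers of $U_{Q_0}$ are then exactly the canonical regions of duration $W$.

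Call a function $f$ on canonical regions *realizable* if
$$f(R)=U_{Q_1}(R)-\mu|R|+\mathrm{const}$$
for some integer weights $Q_1\ge0$ and some $\mu$. Sums of realizable functions are realizable. Given such an $f$, take
$$Q=\Bigl(1+\sum_yQ_1(y)\Bigr)Q_0+Q_1 .$$
Since $U_{Q_0}$ is integer-valued, every maximizer of (2) is canonical and has duration $W$. On these regions, $U_Q=f+\mathrm{const}$. It remains to choose $Q_0$, $\lambda$ and $f$.

### C.2. Thresholds below one half

Here $\sigma>0$. As $k$ increases from $1$, the integer $k-2\lceil\tau k\rceil$ starts at $-1$, changes in steps of $\pm1$ and tends to infinity. It therefore takes every positive value. So for any integers $u<v$ there is a span with
$$u_y=u,\qquad v_y=v,\qquad L_y=(v-u)/\sigma+O(1). \tag{5}$$

**A nested layout.** A *gap of scale $\ell$* has width $\frac23\sigma\ell$. Start with two segments of length $1$, separated by a gap of scale $1$. Put
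$$\rho=\frac{2\sigma}{3+4\sigma}<\frac12 .$$
To *insert* into an empty gap of scale $\ell$, center a segment of length $\rho\ell$ in it. This leaves two gaps of scale $\rho\ell$.

We keep calling the original interval a gap after it has been subdivided. Every gap of scale $\ell$ is bounded by segments of length at least $\ell$. All segments inside it are shorter than $\ell/2$.

Each endpoint gets a label $\pm x_i$, its intended displacement to the right. The segment $V_i$ for vertex $i$ has left and right labels $(x_i,x_i)$ if $i$ is odd, and $(-x_i,x_i)$ if $i$ is even. The initial segments are $V_1$ and $V_6$, in that order.

An edge $ij$ is assigned an empty gap whose bounding endpoints have labels $(x_i,z)$, where $z=\pm x_j$. We *process* the edge in two steps.

1. Insert a segment labeled $(-z,z)$. The new gap on its left has labels $(x_i,-z)$.
2. Into that gap, insert a segment labeled $(z,-z)$. The empty gap on its left again has labels $(x_i,z)$. Call this the *leftover gap*.

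Process edge $16$ and insert $V_5$ into its leftover gap. This creates gaps for $15$ and $56$. Process both, and insert $V_3$ into the leftover gap of $15$. Process $13$ and $35$, and insert $V_2$ and $V_4$ into their respective leftover gaps. Finally, process $12,23,34,45$.

The layout has $24$ segments. Multiply all coordinates by $Kn$, for a large constant $K$, and round them to integers. These are the *nominal* positions.

**Three kinds of spans.** Consider any region formed by moving each nominal endpoint by at most $96n$, possibly with further segments of length at most $96n$. Every comparison below has a margin proportional to $Kn$. Displacements and rounding contribute only $O(n)$, independently of $K$. So the following statements hold once $K$ is large. Lengths and scales now refer to the enlarged layout.

*Endpoint spans.* Let $\ell_0$ be the shortest nominal length. For $u$ within $n$ of a nominal right endpoint, take $y(\lfloor\ell_0/2\rfloor,u)$. Its interval $[u_y,v_y]$ has length about $\sigma\ell_0/2$, so it does not reach across a gap. The span is matched exactly when that right endpoint is at least $u$. Mirror images do the same for left endpoints.

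*Length spans.* Consider a segment of nominal length $\ell$ and an integer $L$ within $2n$ of $\ell$. Choose $y(L,u)$ with $[u_y,v_y]$ centered on the segment, up to rounding. This interval extends about $\sigma\ell/2$ from the center, so it stays within the segment and its adjacent gaps of scale $\ell$. The other segments there are too short to match. The span is matched exactly when the given segment has length at least $L$.

*Gap spans.* For a gap of scale $\ell$, take $u$ and $v$ within $n$ of its left and right ends, and use (5). Then $L_y$ is about $2\ell/3$. Both bounding segments are long enough, and all segments inside the gap are too short. The span is matched exactly when the left bounding segment ends at or after $u$, or the right one starts at or before $v$.

**Canonical regions.** Let $\lambda=1$. Shrink each nominal segment by $n$ at both ends, and call the result its *core*. In $Q_0$, give every core cell weight $2$. For each of the $48$ endpoints, give weight $1$ to the $2n$ endpoint spans that record extensions of the core by at least $1,\dots,2n$.

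A canonical region contains every core cell, since adding a missing one gains more than it costs. It has at most $96n$ other cells, since all other weights total $96n$. The description of endpoint spans therefore applies. A cell outside the cores recovers its price if it is among the first $2n$ cells of an extension, and earns nothing otherwise. The canonical regions are thus exactly the $24$-segment regions whose endpoint displacements all lie in $\{-n,\dots,n\}$.

**Realizable functions.** The following integer-valued functions are realizable.

(a) *Any function of one endpoint.* Give all endpoint spans a large weight $\mu$, which contributes $\mu|R|+\mathrm{const}$. Then add the function's increments to the spans of that endpoint.

(b) *Any function of one segment's length.* Length spans realize every nondecreasing function. A general function is a nondecreasing one minus a multiple of the length, and (a) realizes the latter term.

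(c) *Any function of the displacements $(d,c)$ of the left and right ends of a gap whose mixed second differences are nonnegative.* Measure $u$ and $v$ as displacements too. A gap span contributes
$$\mathbf 1\{d\ge u\ \text{or}\ c\le v\}=\mathbf 1\{d\ge u\}\mathbf 1\{c>v\}+\mathbf 1\{c\le v\}.$$
Use the mixed differences as weights. What remains is a function of $d$ plus a function of $c$, which (a) realizes.

**Enforcing the labels.** Let a segment have endpoint displacements $(p,q)$. If its labels are equal, give it the penalty $-(q-p)^2$. If they are opposite, give it
$$-(p+q)^2=(q-p)^2-2p^2-2q^2 .$$
Both are realizable by (a) and (b).

Each segment inserted while processing an edge has a gap on its right whose two labels are equal. Give that gap the penalty $-(d-c)^2$, which is realizable by (c).

Let $\Pi$ be the sum of all penalties. By induction on the insertions, $\Pi=0$ exactly when the displacements equal the labels for some $x\in\{-n,\dots,n\}^6$. Otherwise $\Pi\le-1$. Call the region with these displacements $R_x$.

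The two segments of an edge change length by $2z$ and $-2z$. If $W$ is the total nominal length, it follows that
$$|R_x|=W+2(x_2+x_4+x_6).$$
Thus $|R_x|=W$ exactly when $x\in\Omega$.

**Adding the tables.** Write $A_{ij}(x_i,x_j)=a(x_i,z)$ and put $\Gamma=4\max|a|$. The edge has one gap labeled $(x_i,z)$ and another labeled $(x_i,-z)$. Denote their displacements by $(d,c)$ and $(d,c')$. By (c), both
$$a(d,c)+\Gamma dc\qquad\text{and}\qquad\Gamma dc'$$
are realizable. On $R_x$ we have $c'=-c$, so their sum is $A_{ij}(x_i,x_j)$.

Let $\Phi$ be the sum of these functions over all edges. Take $f=\Phi+B\Pi$, where $B$ is a polynomially bounded integer greater than $2\max|\Phi|$. Every maximizer of $f$ at duration $W$ has $\Pi=0$, and (3) holds. The construction assigns $O(n^2)$ weights, all polynomially bounded. ∎

### C.3. Thresholds from one half to one

Here no span is matched by two segments, so gap spans are unavailable. We instead couple neighboring segments by forcing exactly one omitted cell between them.

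Put $\kappa_L=2L-\lfloor L/\tau\rfloor\in[0,L]$ and $s=\lceil\tau/(1-\tau)\rceil$. By (1) and (4), a segment $[c,d]$ matches $y(L,u)$ exactly when
$$d-c\ge L\quad\text{and}\quad c+\kappa_L\le u\le d. \tag{6}$$
For $L\ge s$ we also have
$$L-\kappa_L\ge\lfloor L/s\rfloor\ge L/(2s). \tag{7}$$

**Layout.** Let $m=sn$. Place three cores $[c_k,d_k]$ from left to right, with lengths $\Lambda_k=3sm+3(3-k)m$. Separate them by two *zones* of $m+1$ cells, so that $c_{k+1}=d_k+m+1$.

In zone $k$, the cells starting at $d_k,d_k+s,\dots,d_k+m$ are *optional*. In $Q_0$, give every other cell of $[c_1,d_3]$ weight $\lambda+1$, where $\lambda$ is defined below. Every canonical region contains all these cells.

**One omitted cell per zone.** For $s\le L\le m$ and $d_k<u\le d_k+2m$, give $y(L,u)$ a weight $\omega_L$. Suppose the omitted cells in this zone start at $p_1<\dots<p_g$, where $g\ge1$. Put $\delta_i=p_{i+1}-p_i\in[s,m]$.

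Fix $L$. By (6), the two long segments beside the omitted cells miss exactly the values $u\in(p_1,p_g+\kappa_L]$. The piece $[p_i+1,p_{i+1}]$ recovers $\delta_i-\kappa_L$ of them if $\delta_i>L$, and none otherwise. The number of unmatched spans is therefore
$$g\kappa_L+\sum_{i:\ \delta_i\le L}(\delta_i-\kappa_L).$$
Set
$$\lambda=1+\sum_{L=s}^m\omega_L\kappa_L,\qquad\pi(\delta)=\sum_{L=\delta}^m\omega_L(\delta-\kappa_L).$$
Relative to omitting nothing, these omissions change $U_{Q_0}(R)-\lambda|R|$ by
$$g-\sum_{i=1}^{g-1}\pi(\delta_i). \tag{8}$$

We choose the weights so that $\pi\ge2$. Write $Y_\delta=\sum_{L\ge\delta}\omega_L$. Take $\omega_m=2$ and, for $\delta=m-1,\dots,s$,
$$\omega_\delta=\left\lceil\frac{Y_{\delta+1}}{\delta-\kappa_\delta}\right\rceil .$$
By (7), the denominators are positive and $\pi(m)\ge2$. Moreover,
$$\pi(\delta)=\pi(\delta+1)-Y_{\delta+1}+\omega_\delta(\delta-\kappa_\delta)\ge\pi(\delta+1).$$
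So (8) equals $1$ when $g=1$ and is at most $0$ when $g\ge2$. The optimal choices are exactly those that omit one optional cell.

The weights are polynomially bounded. Indeed, (7) gives $Y_\delta\le(1+2s/\delta)Y_{\delta+1}+1$, and hence $Y_s=O(m^{2s+1})$.

**The outer endpoints.** Give weight $\lambda$ to $y(2m+1,d_3+j)$ for $1\le j\le m$, and to the mirror images of these spans at $c_1$. Deleting all cells outside $[c_1,d_3]$ loses weight at most $2m\lambda$. A canonical region therefore has at most $2m$ such cells, and a separate segment among them is too short to match these spans. Outside cells recover their price exactly when they extend an outer segment by at most $m$.

These choices do not interact with those in the zones. The canonical regions are thus exactly the unions of three segments $[c_k-i_k,\ d_k+j_k]$ with $0\le i_k,j_k\le m$ and
$$j_k+i_{k+1}=m,\qquad s\mid j_k\qquad(k=1,2).$$
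Their duration is $\mathrm{const}+i_1+j_3$. Choose $W$ so that duration $W$ means $i_1+j_3=m$.

**Realizable functions.** Any integer function of one endpoint is realizable. For an outer endpoint, use the outer spans as in C.2(a). For an inner endpoint, give each optional cell a large constant weight minus the value wanted when that cell is omitted.

Now fix segment $k$ and write $i=i_k$, $j=j_k$. Consider $y(\Lambda_k+t,\ d_k+h)$ for $0\le t\le2m$ and $0\le h\le m$. Segments to the right are too short to match it, and segments to the left end too early. By (7),
$$\kappa_{\Lambda_k+t}\le\Lambda_k+2m-3m\le\Lambda_k .$$
So by (6), this span contributes exactly $\mathbf 1\{i+j\ge t\}\mathbf 1\{j\ge h\}$. Taking $h=0$ and arguing as in C.2(b) realizes every integer function of $i+j$.

Let $a(i,j)$ be any integer table. Regard it as a function of $(i+j,j)$, extended by zero. Taking mixed differences writes it as a combination of these indicators, with coefficients of absolute value at most $4\max|a|$. Put $\Gamma=2\max|a|$ and add $2\Gamma$ to every coefficient. The resulting nonnegative weights realize
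$$a(i,j)+2\Gamma(i+j+1)(j+1)=a(i,j)+\Gamma\bigl[(i+j+1)^2+(j+1)^2-i^2\bigr].$$
Each term in the bracket depends on the length or on one endpoint, so it can be canceled. Thus $a$ is realizable.

**Adding the tables.** For $x\in\{0,\dots,n\}^3$, define $R_x$ by
$$i_1=m-sx_1,\qquad j_1=sx_2,\qquad j_2=sx_3,\qquad j_3=sx_1 .$$
The three segments encode $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_1)$. Place the corresponding table on each segment.

The only other canonical regions of duration $W$ have $s\nmid i_1$. Give those entries of the first segment's table the value $-6\max|A_{ij}|-1$, and set all remaining unspecified entries to zero. Every maximizer is then some $R_x$, and (3) holds. The construction again assigns $O(n^2)$ polynomially bounded weights. ∎
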